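# Player-Specific Matroid Congestion Games with Priorities: Ties, Nondegenerate Delay Functions, and a P/PPAD/NP Trichotomy for Pure Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the priority-based congestion games of Takazawa (2024), each resource ranks the players, possibly with ties. The delay of a user is a function $d(x,y)$ of the number $x$ of users ranked above her and the number $y$ of users of her own rank. We ask how the trade-off between these two arguments governs the complexity of pure Nash equilibria. Fix a set of nondecreasing rational-valued delay functions, and let the delays be player-specific nonnegative affine transforms of its members. Assume that, for each $x$, some member satisfies $d(x,1)<d(x+1,1)$. We prove a trichotomy for singleton and matroid games. If some member violates $d(x+1,y)\le d(x,y+1)$, then deciding whether a pure Nash equilibrium exists is NP-complete. Otherwise one always exists. Finding it is then PPAD-complete if two members order some two points oppositely, and takes polynomial time if no two do. For affine functions, both hardness results hold with only two resources. The NP-complete case contains the delay function of Bilò and Vinci (2023), which refutes Takazawa's existence theorems for player-specific games with inconsistent priorities. For Takazawa's non-player-specific matroid games and correlated matroid markets, we give a polynomial-time algorithm.

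## 1 Introduction

Pure Nash equilibria of finite congestion games are usually obtained by a process that makes monotone progress. Rosenthal [19] used a potential function, which places the search problem in the class PLS [7]. Player-specific delays can destroy the potential. Still, if the strategies are single resources or the bases of a matroid, an equilibrium can be built in polynomial time by inserting the players one at a time [2, 16].

Ackermann, Goldberg, Mirrokni, Röglin, and Vöcking [1] let each resource rank the players and serve only its best-ranked users. Bilò and Vinci [3] considered a common ranking under which everybody is served and ties are broken at random. A user with $x$ users above her and $y$ users of her own rank, herself included, then has expected position $x+(y+1)/2$. Takazawa [22] unified these models by allowing resource-dependent rankings and nondecreasing bivariate delay functions satisfying

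$$d(x,y)\le d(x+y-1,1). \tag{1}$$

Table 1 lists the results for resource-dependent, or *inconsistent*, priorities.

**Table 1.** Previous results on singleton and matroid games with inconsistent priorities. "PNE" means pure Nash equilibrium.

| | Model of [1] | Delays satisfying (1) [22] |
|---|---|---|
| Non-player-specific games, correlated markets | Polynomial algorithm | A PNE exists |
| Player-specific games | Polynomial algorithm | Existence asserted (but see Proposition 3.4) |

A bivariate delay function expresses a trade-off: it says how many users of one's own rank are as bad as one user of higher rank. In [1, 3] this trade-off is fixed by the model. In [22] it is a parameter, and different players may even disagree about it. We therefore ask: *how does this trade-off, and disagreement about it, determine the complexity of pure Nash equilibria?*

We answer this question for every *nondegenerate* set of delay functions, meaning that for each $x$ some member satisfies $d(x,1)<d(x+1,1)$. Two properties decide the answer. A set is *tie-dominant* if its members satisfy $d(x+1,y)\le d(x,y+1)$, an inequality pointing in the direction opposite to (1). It is *comonotone* if no two members order two points oppositely. Table 2 shows the classification.

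**Table 2.** Our results on singleton and matroid games. The two hardness results assume nondegeneracy. For affine functions they hold with two resources (Theorem 3.2).

| Delay functions | PNE guaranteed | Complexity |
|---|---|---|
| Player-specific, tie-dominant, comonotone | Yes | Polynomial (Theorem 4.1) |
| Player-specific, tie-dominant, not comonotone | Yes | Search is PPAD-complete (Theorems 5.1, 6.5) |
| Player-specific, not tie-dominant | No | Existence is NP-complete (Theorem 6.3) |
| Non-player-specific or correlated, satisfying (1) | Yes | Polynomial (Theorem 4.4) |

The second row is the main contribution. For a concrete case, take two resources. Some players count only the users of their own rank, $y$. The others count all users of at least their own rank, $x+y$. Each delay is a nondecreasing affine function of the player's count. A pure Nash equilibrium always exists, and it is easy to find if only one kind of player is present. With both kinds, finding one is PPAD-complete. Hence, unless PPAD $\subseteq$ PLS, no potential argument with polynomial-time evaluation and improvement steps can establish the existence of these equilibria.

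The third row contains the function $x+(y+1)/2$, and shows that Theorems 4.5 and 6.4 of [22] do not hold as stated. Together with the fourth row, it also answers, for singleton and matroid games, the request for efficient algorithms in the conclusion of [22].

Several lines of work are related to ours. Gairing and Klimm [9] characterized the sets of player-specific delay functions that guarantee equilibria without priorities. Existence results for strict rankings appear in [18, 21]. Klimm and Warode [14] proved PPAD-completeness for atomic *splittable* congestion games, whose strategies are continuous. Closest in spirit is the recent theorem of Csáji [4] that integral stable matchings in unimodular hypergraphs are PPAD-hard to find. We know of no earlier PPAD-completeness result for pure equilibria of singleton congestion games.

Section 2 collects definitions and known results, and Section 3 states the classification. Section 4 presents the algorithms. Section 5 proves existence and membership in PPAD for tie-dominant delays. Section 6 proves the hardness results.

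## 2 Preliminaries

We write $\mathbb Z_+$ and $\mathbb Q_+$ for the nonnegative integers and rationals, and $\mathbb Z_{++}$ for the positive integers. Let $\Omega=\mathbb Z_+\times\mathbb Z_{++}$. For a vector $z$ and a set $L$ of indices, let $z(L)=\sum_{a\in L}z_a$. Statements marked $(\star)$ are proved in Appendix A.

### 2.1 Priority-Based Congestion Games

A *delay function* is a function $d\colon\Omega\to\mathbb Q_+$ that is nondecreasing in each argument. We assume (1) only where we say so. A *game* is a tuple
$$(N,E,(\mathcal S_i),(p_e),(d_{i,e}))$$
with a set $N$ of $n$ players, a set $E$ of $m$ resources, strategy spaces $\mathcal S_i\subseteq 2^E$, priority functions $p_e\colon N\to\mathbb Z_{++}$, and delay functions $d_{i,e}$. A smaller value of $p_e$ means a higher priority.

For a strategy profile $S=(S_i)_{i\in N}$, define $\delta_{i,e}(S)=d_{i,e}(x,y)$, where
$$x=|\{j: e\in S_j,\ p_e(j)<p_e(i)\}|,\qquad y=1+|\{j\ne i: e\in S_j,\ p_e(j)=p_e(i)\}|.$$
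This is the delay that $i$ has on $e$, or would have after joining $e$. It does not depend on $S_i$. The cost of $i$ is $\gamma_i(S)=\sum_{e\in S_i}\delta_{i,e}(S)$. A *better response* is a unilateral change of strategy that strictly lowers the cost. A *pure Nash equilibrium* is a profile admitting none.

The game is a *matroid game* if each $\mathcal S_i$ is the base family of a matroid. A special case is a *singleton game*, in which every strategy consists of one resource.

Let $N_e$ be the set of players having a strategy that contains $e$, and let
$$A=\{(i,e): i\in N_e\},\qquad \Omega_e=\{(x,y)\in\Omega: x+y\le |N_e|\}.$$
A *class* of $e$ is a maximal nonempty set of equally prioritized players in $N_e$. Classes of different resources are regarded as distinct, and those of one resource are ordered from the highest priority to the lowest.

In computational problems, $d_{i,e}$ is given by its table on $\Omega_e$ for each $(i,e)\in A$. Matroids are given in any fixed representation with a polynomial-time independence test.

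We certify equilibria by weights. For $w\in\mathbb R^A$, write $w_i(T)=\sum_{e\in T}w_{i,e}$.

**Lemma 2.1.** *Suppose that, for all $(i,e)\in A$, we have $w_{i,e}\ge\delta_{i,e}(S)$ if $e\in S_i$ and $w_{i,e}\le\delta_{i,e}(S)$ if $e\notin S_i$. Then*
$$\gamma_i(S_{-i},S_i')-\gamma_i(S)\ge w_i(S_i')-w_i(S_i)\qquad(i\in N,\ S_i'\in\mathcal S_i).$$

*Proof.* The resources in $S_i\cap S_i'$ cancel on both sides. Compare the remaining terms one by one. ∎

### 2.2 Correlated Games

We call a game *correlated* if all delay functions satisfy (1), and $d_{i,e}\le d_{j,e}$ pointwise whenever $p_e(i)\le p_e(j)$. This covers the non-player-specific games of [22]. It also covers the generalized correlated two-sided markets with ties of [22]. There, $e$ ranks the players by costs $c_{i,e}$, and $d_{i,e}(x,y)=d_e(c_{i,e},x,y)$ is nondecreasing in $c_{i,e}$.

**Theorem 2.2** ([22, Theorems 6.3 and 6.5])**.** *Every correlated matroid game has a pure Nash equilibrium.*

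The argument in [22] uses a lexicographic potential and gives no polynomial bound.

### 2.3 Matroids

We use three standard facts [20].

- A base has minimum weight if no exchange of a single element lowers its weight.
- If the weight of one element $e$ of a minimum-weight base $B$ is raised, then some minimum-weight base for the new weights contains $B\setminus\{e\}$.
- A largest common independent set of two matroids can be found in polynomial time.

A set family is *laminar* if any two members are disjoint or nested. The following rounding lemma is a consequence of classical polyhedral results.

**Lemma 2.3** $(\star)$**.** *Let $z$ be a point in the base polytope of a matroid, and let $\mathcal L$ be a laminar family on its ground set. Then $z$ is a convex combination of incidence vectors $\chi$ of bases satisfying*
$$\lfloor z(L)\rfloor\le\chi(L)\le\lceil z(L)\rceil\qquad(L\in\mathcal L).$$
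*For rational $z$, such a combination can be found in polynomial time.*

### 2.4 The Class PPAD

An instance of Pure-Circuit consists of nodes and gates. The nodes of a gate are distinct, and each node is an output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ subject to the following rules, where $0$ and $1$ are called *pure*.

- NOT has one input and one output. If the input is pure, then the output is its negation.
- OR has two inputs and one output. The output is $1$ if some input is $1$, and is $0$ if both inputs are $0$.
- PURIFY has one input and two outputs. At least one output is pure. If the input is pure, then both outputs equal it.

**Theorem 2.4** ([5, Corollary 2.3])**.** *Pure-Circuit with these gates is PPAD-complete, even if every node is an input of exactly one gate.*

**Theorem 2.5** ([6, Section 2])**.** *Suppose that each instance specifies a map $F\colon[0,1]^k\to[0,1]^k$ that is computable in polynomial time at rational points and has a Lipschitz constant of polynomial bit length. Then finding a rational $z$ with $\|F(z)-z\|\le\eta$, for a given rational $\eta>0$, is in PPAD.*

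## 3 Our Classification

Fix a set $\mathcal D$ of delay functions. A *$\mathcal D$-game* is a game in which
$$d_{i,e}=\alpha_{i,e}\,g_{i,e}+\beta_{i,e}\qquad(g_{i,e}\in\mathcal D,\ \ \alpha_{i,e},\beta_{i,e}\in\mathbb Q_+).$$
In particular, constant delays are allowed. The set $\mathcal D$ may be infinite and is not part of the input. The input is promised to be a $\mathcal D$-game.

We say that $\mathcal D$ is:

- *nondegenerate* if, for every $x\in\mathbb Z_+$, some $g\in\mathcal D$ satisfies $g(x,1)<g(x+1,1)$;
- *comonotone* if there are no $g,h\in\mathcal D$ and $u,v\in\Omega$ with $g(u)<g(v)$ and $h(u)>h(v)$;
- *tie-dominant* if every $g\in\mathcal D$ is tie-dominant, that is,

$$g(x+1,y)\le g(x,y+1)\qquad((x,y)\in\Omega). \tag{2}$$

A tie-dominant function satisfies

$$g(x',y')\le g(x,y)\qquad\text{whenever } x'+y'\le x+y \text{ and } y'\le y. \tag{3}$$

Indeed, monotonicity and repeated use of (2) give $g(x',y')\le g(x+y-y',y')\le g(x,y)$.

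**Theorem 3.1.** *Let $\mathcal D$ be a nondegenerate set of delay functions.*

1. *If $\mathcal D$ is tie-dominant and comonotone, then every matroid $\mathcal D$-game has a pure Nash equilibrium, and one can be found in polynomial time.*
2. *If $\mathcal D$ is tie-dominant but not comonotone, then every matroid $\mathcal D$-game has a pure Nash equilibrium, and finding one is PPAD-complete.*
3. *If $\mathcal D$ is not tie-dominant, then deciding whether a matroid $\mathcal D$-game has a pure Nash equilibrium is NP-complete.*

*Both hardness results hold for singleton games in which each player has at most two strategies and $|N_e|$ is bounded by a constant depending only on $\mathcal D$.*

Part 1 follows from Theorem 4.1, part 2 from Theorems 5.1 and 6.5, and part 3 from Theorem 6.3. The next theorem is proved in Section 6.4.

**Theorem 3.2.** *If $\mathcal D$ is nondegenerate and consists of affine functions, then the hardness results in parts 2 and 3 also hold for singleton games with exactly two resources, both available to every player.*

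For example, let $\mathcal D=\{\theta x+y:\theta\in\Theta\}$, where $\Theta\subseteq\mathbb Q_+$ contains a positive number. Part 3 applies if some $\theta$ exceeds $1$. Otherwise part 1 applies if $|\Theta|=1$, and part 2 applies if $|\Theta|\ge2$. To check the last claim, take $\theta<\theta'$ in $\Theta$ and positive integers $a,b$ with $\theta<b/a<\theta'$. The two functions order $(0,b+1)$ and $(a,1)$ oppositely.

Under condition (1), only two of the three cases occur.

**Corollary 3.3.** *Let $\mathcal D$ be a nondegenerate set of delay functions satisfying (1). If every member depends only on $x+y$, then part 1 of Theorem 3.1 applies. Otherwise part 3 applies.*

*Proof.* Nondecreasing functions of $x+y$ form a tie-dominant and comonotone set. Conversely, (1) and (3) together give $g(x,y)=g(x+y-1,1)$. ∎

Since this contradicts [22, Theorems 4.5 and 6.4], we give a small counterexample that can be checked directly.

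**Proposition 3.4.** *Let $g(x,y)=x+(y+1)/2$, which satisfies (1). There is a four-player singleton game with no pure Nash equilibrium in which every delay function is $g$ plus a nonnegative constant.*

*Proof.* The players are $a,b_1,b_2,c$. Resource $e$ ranks $a$ first, $b_1$ and $b_2$ tied second, and $c$ last. Resource $f$ ranks $c$ above $a$. Each player has two options.

| Player | First option | Second option |
|---|---|---|
| $a$ | $f$, with delay $g$ | $e$, with delay $g+1/2$ |
| $b_k$ | $e$, with delay $g$ | a private resource, with delay $g+3/4$ |
| $c$ | $e$, with delay $g$ | $f$, with delay $g+3/2$ |

The second options always cost $3/2$, $7/4$, and $5/2$, respectively.

Suppose that $a$ uses $e$ in an equilibrium. Each $b_k$ would pay at least $g(1,1)=2$ on $e$, so both avoid it. Then $c$ uses $e$, at cost $2$. Now $a$ can move to $f$ and pay $1$.

Suppose instead that $a$ uses $f$. Each $b_k$ pays at most $g(0,2)=3/2$ on $e$, so both use it. Then $c$ would pay $g(2,1)=3$ on $e$, so she uses $f$. Now $a$ pays $2$ and gains by moving to $e$. ∎

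**Remark 3.5.** The algorithm in [22] inserts players one at a time and relies on the invariant that no inserted player has a better response. Its Case B2 may remove several players at once, which can break this invariant. In the game above, start with $b_1,b_2$ on $e$ and $c$ on $f$. Inserting $a$ into $e$ removes both $b_1$ and $b_2$, after which $c$ prefers $e$. The results of [1], and those of [22] on consistent priorities and correlated games, do not use this step.

## 4 Polynomial-Time Algorithms

Nondegeneracy is not needed in this section or the next.

### 4.1 Comonotone Delay Functions

For the algorithm, only players tied at the same resource have to agree on the trade-off.

**Theorem 4.1.** *Consider a matroid game with tie-dominant delay functions. Suppose that $\{d_{i,e}:i\in C\}$ is comonotone for every class $C$ of every resource $e$. Then a pure Nash equilibrium exists and can be found in polynomial time, with at most $n^3m$ strategy changes.*

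We use deferred acceptance with rising offers, in the manner of [10, 12]. An offer states how much congestion a player will tolerate.

Let $C$ be a class of $e$. List the distinct values of $\sum_{i\in C}d_{i,e}$ on $\Omega_e$ in increasing order, and let $\rho_C(u)$ be the position of the value at $u$. Then $\rho_C$ maps $\Omega_e$ onto $\{1,\dots,R_C\}$ for some $R_C\le n^2$. It is nondecreasing and satisfies (2) on $\Omega_e$. By comonotonicity, $d_{i,e}(u)<d_{i,e}(v)$ implies $\rho_C(u)<\rho_C(v)$ for $i\in C$. Hence
$$d_{i,e}=f_{i,e}\circ\rho_C$$
for some nondecreasing function $f_{i,e}$.

Given *offers* $o_{i,e}\in\mathbb Z_+$ for $i\in N_e$, the resource $e$ processes its classes in order. Suppose that it has accepted $x$ players before reaching $C$. It sorts $C$ by nonincreasing offers, breaking ties by index. It accepts the $k$-th player if her offer is at least $\rho_C(x,k)$, and rejects her otherwise. By monotonicity, the accepted players form an initial segment. If its length is $y$, then within $C$

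$$\text{accepted offers are at least }\rho_C(x,y),\qquad \text{rejected offers are less than }\rho_C(x,y+1). \tag{4}$$

**Lemma 4.2.** *If no offer decreases, then a rejected player whose offer is unchanged remains rejected.*

*Proof.* Let $y_C(x,o)$ be the number of players accepted from $C$ under offers $o$ when $x$ players were accepted earlier. It is nondecreasing in $o$. If $y=y_C(x,o)\ge2$, then the $(y-1)$-st largest offer in $C$ is at least $\rho_C(x,y)\ge\rho_C(x+1,y-1)$. Thus $y_C(x+1,o)\ge y_C(x,o)-1$, which is trivial for $y\le1$.

It follows that $x+y_C(x,o)$ is nondecreasing in both $x$ and $o$. By induction over the classes, the number of players accepted before any given class does not decrease. The position of the player in her sorted class does not decrease either. Hence the value that her offer must reach does not decrease. ∎

*Proof of Theorem 4.1.* Maintain a *level* $b_{i,e}$ for each $(i,e)\in A$, initially $1$. Maintain also, for each player $i$, a base $S_i$ of minimum weight with respect to $w_{i,e}=f_{i,e}(b_{i,e})$. The offers are
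$$o_{i,e}=\begin{cases}b_{i,e}&(e\in S_i),\\ b_{i,e}-1&(e\notin S_i).\end{cases}$$
While some player $i$ is rejected by some $e\in S_i$, increase $b_{i,e}$ by one, and replace $S_i$ by a minimum-weight base containing $S_i\setminus\{e\}$.

An offer of $R_C$ from a member of $C$ is never rejected. Thus her level never exceeds $R_C$, and there are at most $n^3m$ iterations.

We claim that $i$ is rejected by $e$ whenever $(i,e)\in A$ and $e\notin S_i$. Initially such offers are $0$, so the claim holds. In an iteration, no offer decreases. A pair that is outside the bases afterwards was either outside them before, or is the pair just treated. In both cases it was rejected and its offer is unchanged. Lemma 4.2 therefore preserves the claim.

At termination, each resource accepts exactly its users. Consider a class $C$ of $e$ with $y$ users, preceded by $x$ users. By (4), a user $i\in C$ has $b_{i,e}\ge\rho_C(x,y)$, and a non-user $i\in C$ has $b_{i,e}\le\rho_C(x,y+1)$. Applying $f_{i,e}$ yields the hypothesis of Lemma 2.1. Since each $S_i$ has minimum weight, $S$ is a pure Nash equilibrium. ∎

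**Remark 4.3.** If there are no ties, only the values $d_{i,e}(x,1)$ matter. We may then replace $d_{i,e}(x,y)$ by $d_{i,e}(x+y-1,1)$ and apply Theorem 4.1. Thus ties are essential to both of our hardness results.

### 4.2 Correlated Games

The potential in [22] suggests filling the cheapest positions first. We do so without deciding which players fill them until the end.

**Theorem 4.4.** *A pure Nash equilibrium of a correlated matroid game can be found in polynomial time.*

*Proof.* The members of a class $C$ have a common delay function $d_C$ on its resource. Call a nonnegative integer vector $z$, indexed by the classes, *feasible* if there is a profile in which, for every $C$, at least $z_C$ members of $C$ use its resource. We can test feasibility, and find a witnessing profile, by matroid intersection on $A$. One matroid is the direct sum of the players' matroids, and the other is the partition matroid with capacities $z_C$.

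Let $x_C(z)$ be the sum of $z$ over the classes preceding $C$ on its resource, and let $\mathbf 1_C$ be the unit vector of $C$. Call $C$ *open* if $z+\mathbf 1_C$ is feasible. The *price* of an open class is $d_C(x_C(z),z_C+1)$.

Start with $z=0$. While an open class exists, consider the first open class of each resource that has one. Choose one of minimum price among these, and increase its entry by one. There are at most $|A|$ steps.

A class that is not open never becomes open. Hence every class following an open class on the same resource has entry $0$. If $C$ is the first open class of a resource and $C'$ is a later open class, then correlation gives
$$d_C(x_C(z),z_C+1)\le d_C(x_C(z)+z_C,1)\le d_{C'}(x_{C'}(z),1).$$
So the chosen class has minimum price among all open classes.

Let $z$ be the final vector and $S$ a witnessing profile. As no class is open, each class $C$ has exactly $z_C$ users. Suppose that $i$ can exchange $e\in S_i$ for $e'\notin S_i$, and let $C$ and $C'$ be her classes at $e$ and $e'$. Then $z-\mathbf 1_C+\mathbf 1_{C'}$ is feasible.

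Let $\tilde z$ be the vector just before the last increase of the entry of $C$. Since $\tilde z\le z-\mathbf 1_C$, the class $C'$ was open at that time. No class preceding $C$ was open, so $x_C(\tilde z)=x_C(z)$. Therefore
$$\delta_{i,e}(S)=d_C(x_C(\tilde z),\tilde z_C+1)\le d_{C'}(x_{C'}(\tilde z),\tilde z_{C'}+1)\le\delta_{i,e'}(S).$$
No single exchange lowers the cost of any player, and so $S$ is a pure Nash equilibrium. ∎

## 5 Tie-Dominant Delay Functions

Without comonotonicity, tied players have no common scale on which to make offers. We instead round a fractional fixed point, an approach familiar from matching theory [13, 17].

**Theorem 5.1.** *Every matroid game with tie-dominant delay functions has a pure Nash equilibrium, and finding one is in PPAD.*

Scale the tables by a common denominator so that all delays are integers. Let $k=|A|$, which we may assume to be positive. Let $\chi^S\in\{0,1\}^A$ be the incidence vector of a profile $S$. The convex hull $P$ of these vectors is the base polytope of the direct sum of the players' matroids.

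For $(i,e)\in A$, define
$$U_{i,e}=\{(j,e)\in A: p_e(j)\le p_e(i)\},\qquad V_{i,e}=\{(j,e)\in A: p_e(j)=p_e(i)\}.$$
These sets form a laminar family $\mathcal L$ with at most $2k$ members. Tie-dominance says that a delay is nondecreasing in the loads of these two sets. To make this precise, define for $s,y\in\mathbb Z_+$
$$D_{i,e}(s,y)=\max\{d_{i,e}(x',y'):(x',y')\in\Omega_e,\ x'+y'\le s,\ y'\le y\},$$
where an empty maximum is $0$. This function is nondecreasing. By (3), $D_{i,e}(x+y,y)=d_{i,e}(x,y)$ on $\Omega_e$. Hence

$$\delta_{i,e}(S)=\begin{cases}D_{i,e}\big(\chi^S(U_{i,e}),\,\chi^S(V_{i,e})\big)&(e\in S_i),\\ D_{i,e}\big(\chi^S(U_{i,e})+1,\,\chi^S(V_{i,e})+1\big)&(e\notin S_i).\end{cases}\tag{5}$$

Extend $D_{i,e}$ to nonnegative real arguments by bilinear interpolation on unit squares, which preserves monotonicity. Define a continuous version of the ceiling function by
$$\varphi(t)=\lfloor t\rfloor+\min\{1,\ 4k\,(t-\lfloor t\rfloor)\},$$
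and define weights by
$$w_{i,e}(z)=D_{i,e}\big(\varphi(z(U_{i,e})),\ \varphi(z(V_{i,e}))\big)\qquad(z\in[0,1]^A).$$

**Lemma 5.2** $(\star)$**.** *There is a rational point $z\in P$ such that*

$$\langle w(z),z'-z\rangle\ge-\tfrac14\qquad(z'\in P), \tag{6}$$

*and finding one is in PPAD.*

*Proof of Theorem 5.1.* Take $z$ as in Lemma 5.2, write $w=w(z)$, and decompose $z$ by Lemma 2.3. Draw a profile $S$ at random according to this decomposition. We show that $S$ is a pure Nash equilibrium with positive probability.

Let $L\in\mathcal L$, and let $r$ be the fractional part of $z(L)$. Then $\chi^S(L)$ equals $\lfloor z(L)\rfloor+1$ with probability $r$, and equals $\lfloor z(L)\rfloor$ otherwise. The inequalities

$$\chi^S(L)\le\varphi(z(L))\le\chi^S(L)+1 \tag{7}$$

can fail only if $r<1/(4k)$ and $\chi^S(L)=\lfloor z(L)\rfloor+1$. So the probability that (7) fails for some $L\in\mathcal L$ is at most $1/2$.

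The quantity $\Delta(S)=\langle w,\chi^S\rangle-\min_{z'\in P}\langle w,z'\rangle$ is nonnegative. By (6), its expectation is at most $1/4$. Thus $\Delta(S)\ge1$ with probability at most $1/4$.

Consequently, some profile $S$ in the decomposition satisfies both $\Delta(S)<1$ and (7) for all $L\in\mathcal L$. By (5), (7), and the monotonicity of $D_{i,e}$, Lemma 2.1 applies to $w$ and $S$. It gives
$$\gamma_i(S_{-i},S_i')-\gamma_i(S)\ge w_i(S_i')-w_i(S_i)\ge-\Delta(S)>-1$$
for every $i$ and $S_i'\in\mathcal S_i$. The left-hand side is an integer, so it is nonnegative.

Given $z$, we can compute the decomposition and test each of its profiles in polynomial time. This proves membership in PPAD. ∎

## 6 Hardness

Throughout this section, $\mathcal D$ is nondegenerate. We represent equilibria as stable states of a network of gates. This viewpoint, and the importance of whether a signal can be copied, come from the work of Mayr and Subramanian [15] on network stability.

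### 6.1 Networks of Gadgets

A *gadget* is a resource with an ordered list of classes, whose members are *inputs*, *outputs*, and *dummies*. All inputs belong to the first class. Each output has a *type* $(g;u,v)$, where $g\in\mathcal D$ and $g(u)<g(v)$. It also has a rational *threshold* $t$ with $g(u)<t<g(v)$.

A *network* is a finite collection of gadgets in which every input is identified with an output of another gadget. Each output is used at most once. A network defines a singleton $\mathcal D$-game as follows.

- A dummy can use only her gadget, with delay $0$.
- An output, also called a *wire*, has two strategies. Her *source* is the gadget of which she is an output, and her delay function there is $g$. Her *target* is the gadget of which she is an input, or a private resource if there is none. Her delay there is the constant $t$.

A wire has *value* $0$ at her source and value $1$ at her target. A gadget is *stable* if none of its outputs has a better response. This depends only on the values of its inputs and outputs. A profile is a pure Nash equilibrium if and only if all gadgets are stable.

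For $k\ge1$, a *$k$-guard* is an output that is alone in her class and has type $(g;(k-1,1),(k,1))$. A suitable $g$ exists by nondegeneracy. Her unique best response is her source if fewer than $k$ users precede her there, and her target otherwise.

A *$k$-sorter* consists of a class of $k$ inputs followed by $k$ outputs, each a $k$-guard. Considering the guards in order gives the following lemma.

**Lemma 6.1.** *Suppose that exactly $s$ inputs of a $k$-sorter have value $1$. Then it is stable if and only if its first $k-s$ outputs have value $0$ and its last $s$ outputs have value $1$.*

Thus a $1$-sorter repeats its input, and the outputs of a $2$-sorter are the AND and the OR of its inputs.

For fixed $\mathcal D$, each reduction below uses finitely many kinds of gadgets. It therefore runs in polynomial time and keeps $|N_e|$ bounded, as claimed in Theorem 3.1.

### 6.2 NP-Completeness

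Suppose that $g(x,y+1)<g(x+1,y)$ for some $g\in\mathcal D$ and $(x,y)\in\Omega$. A *splitter* has three classes:

1. one input and $x$ dummies;
2. two outputs of type $(g;(x,y+1),(x+1,y))$ and $y-1$ dummies;
3. one $(x+y+1)$-guard.

**Lemma 6.2.** *A splitter whose input has value $s$ is stable if and only if its outputs have values $(s,s,1-s)$.*

*Proof.* If $s=0$, the two outputs in the second class have source delay at most $g(x,y+1)$. Both strictly prefer the source. Then $x+y+1$ users precede the guard, so she prefers her target.

If $s=1$, their source delay is at least $g(x+1,y)$, so both strictly prefer their targets. Then $x+y$ users precede the guard, so she prefers her source. ∎

**Theorem 6.3.** *If $\mathcal D$ is nondegenerate and not tie-dominant, then deciding whether a pure Nash equilibrium exists is NP-complete for singleton $\mathcal D$-games and for matroid $\mathcal D$-games.*

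*Proof.* Membership in NP holds because a best response is a minimum-weight base. For hardness, let $\psi$ be a Boolean formula.

For each variable, take a splitter and return its first output to its input through a $1$-sorter. This pair has exactly two stable states, and the second output of the splitter gives the value of the variable. Splitters provide copying and negation, and $2$-sorters provide AND and OR. We can thus attach an acyclic network with an output of value $\neg\psi$. For each assignment to the variables, it has a unique stable state.

Finally, feed this output and a wire $\omega$ to a $2$-sorter. Feed the first output of that sorter to a splitter whose third output is $\omega$. These two gadgets can be stable exactly when $\omega=\neg(\neg\psi\wedge\omega)$ has a solution, which is exactly when $\psi$ is true. So the game has a pure Nash equilibrium if and only if $\psi$ is satisfiable. ∎

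### 6.3 PPAD-Hardness

Now let $\mathcal D$ be tie-dominant but not comonotone. No gadget can behave as a splitter does, since the last proof would then contradict Theorem 5.1. We show that copying and negation remain possible when several input wires agree.

Take $g,h\in\mathcal D$ and points $u=(x,y)$, $v=(x',y')$ with
$$g(u)<g(v),\qquad h(v)<h(u).$$
By monotonicity, $u$ and $v$ are incomparable coordinatewise. Exchanging $(g,u)$ with $(h,v)$ if necessary, we may assume that $x<x'$ and $y>y'$. By (3), the inequality $g(u)<g(v)$ then forces $x'+y'>x+y$. Put
$$\ell=x'-x,\qquad \lambda=(x'+y')-(x+y).$$

An *amplifier* consists of the following, in this order:

1. a class of $\ell$ inputs and $x$ dummies;
2. a class of $y$ outputs of type $(g;u,v)$, called *$g$-wires*, and $y'$ outputs of type $(h;v,u)$, called *$h$-wires*;
3. $\lambda$ outputs, each an $(x'+y')$-guard.

Call the $g$-wires and the guards *positive*, and the $h$-wires *negative*. There are $y+\lambda=\ell+y'\ge\ell+1$ positive outputs and at least one negative output.

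**Lemma 6.4.** *If an amplifier is stable and all its inputs have value $s$, then its positive outputs have value $s$ and its negative outputs have value $1-s$.*

*Proof.* Let $r$ be the number of members of the second class who use the amplifier.

Suppose that $s=0$, so that $x$ users precede the second class. If a $g$-wire is at her target, then $r\ge y$, since otherwise she would pay at most $g(u)$ at the source. If an $h$-wire is at the source, then $r<y$, since otherwise she would pay at least $h(u)$ there.

There are only $y$ wires of the first kind. If one of them were at her target, then $r\ge y$ would put an $h$-wire at the source, a contradiction. Hence all $g$-wires are at the source, and so no $h$-wire is. The first two classes contain $x+y$ users. At most $x+y+\lambda-1<x'+y'$ users precede any guard, and so all guards have value $0$.

Suppose that $s=1$, so that $x'$ users precede the second class. Apply the same argument to this class with $(g,u,y)$ and $(h,v,y')$ exchanged. All $h$-wires are at the source, and no $g$-wire is. The first two classes contain $x'+y'$ users, and so all guards have value $1$. ∎

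**Theorem 6.5.** *If $\mathcal D$ is nondegenerate, tie-dominant, and not comonotone, then finding a pure Nash equilibrium of a singleton $\mathcal D$-game is PPAD-hard.*

*Proof.* A *bundle* is a set of $\ell$ wires. Its value is $s\in\{0,1\}$ if all its wires have value $s$, and is $\bot$ otherwise.

A *cascade* is a sequence of $\ell$ amplifiers in which each, except the last, passes $\ell$ of its positive outputs to the next. It takes a bundle as input. At least $(\ell-1)+(\ell+1)=2\ell$ positive outputs and at least $\ell$ negative outputs remain unused. If the cascade is stable and its input has pure value $s$, then these have values $s$ and $1-s$, respectively, by Lemma 6.4.

Take an instance of Pure-Circuit as in Theorem 2.4. Represent each node by a bundle, and each gate as follows.

- **NOT.** Feed the input to a cascade, and take $\ell$ negative outputs.
- **OR.** Feed both inputs to a $2\ell$-sorter, and take its last $\ell$ outputs.
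- **PURIFY.** Feed the input to a cascade, and feed $2\ell$ of its unused positive outputs to a $2\ell$-sorter. The first $\ell$ and the last $\ell$ outputs of the sorter form the two output bundles.

Each node is an output of one gate and an input of one other gate, so this is a network. Consider any pure Nash equilibrium of its game.

The NOT gates are satisfied by the property of cascades. At an OR gate, an input of value $1$ gives the sorter at least $\ell$ inputs of value $1$. Its last $\ell$ outputs then have value $1$ by Lemma 6.1. If both input bundles have value $0$, then all outputs have value $0$.

At a PURIFY gate, a pure input is reproduced on all $2\ell$ outputs. Whatever the input is, the outputs of the sorter are zeros followed by ones. So the first bundle has value $0$ or the second has value $1$.

The values of the bundles therefore solve the instance. ∎

### 6.4 Two Resources

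We now place many gadgets on one resource, one below another. To prevent interference, we first make the load of each gadget constant.

*Proof of Theorem 3.2.* For each $g\in\mathcal D$ there is $a_g\in\mathbb Q_+$ with $g(x+X,y)=g(x,y)+a_gX$. Take a network from the proof of Theorem 6.3 or 6.5, and modify it in two steps.

First, insert a $1$-sorter into every connection between gadgets. Give the old gadgets color $0$ and the new ones color $1$. Every connection now joins different colors.

Second, for each gadget $H$, let $T_H$ be the total number of its inputs, outputs, and dummies. Append to $H$ another $T_H$ outputs, each an unused $T_H$-guard. They affect no earlier player, and stability determines their values uniquely. When $H$ is stable, exactly $T_H$ players use it.

The equilibria of the modified network correspond bijectively to those of the original one.

Now define a game on two resources $e_0,e_1$ with the players of the modified network. For $c\in\{0,1\}$, list the gadgets of color $c$ in any order, and concatenate their lists of classes. Put all remaining players in one final class. This defines the priorities of $e_c$, because each player belongs to at most one gadget of each color.

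Let $X_H$ be the sum of $T_{H'}$ over the gadgets $H'$ preceding $H$ in its list. For a gadget $H$ of color $c$, define the delays as follows.

- A dummy of $H$ has constant delay $0$ on $e_c$ and constant delay $1$ on $e_{1-c}$.
- An output of $H$ with function $g$ and threshold $t$ has delay function $g$ on $e_c$ and constant delay $t+a_gX_H$ on $e_{1-c}$.

In an equilibrium, every dummy uses the resource of her own color. Identify the profiles having this property with the profiles of the network: a wire has value $0$ when she uses the resource whose color is that of her source.

Suppose that all gadgets preceding $H$ in its list are stable in the network. Then their classes contain exactly $X_H$ users of $e_c$. For every output of $H$, both options therefore cost exactly $a_gX_H$ more than in the network. So $H$ is stable if and only if none of its outputs has a better response in the new game.

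Induction along the two lists shows that the two games have the same pure Nash equilibria. The new game is a $\mathcal D$-game, and its tables can be written down in polynomial time. ∎

## 7 Conclusion

For nondegenerate sets of delay functions, two properties determine the complexity of pure Nash equilibria in player-specific singleton and matroid games with priorities. Tie-dominance decides whether an equilibrium is guaranteed. When it is, comonotonicity separates polynomial time from PPAD-completeness. For affine functions, all three cases already occur with two resources.

We have not classified degenerate sets. Sections 4 and 5 apply to them, but the guards of Section 6 may be unavailable. Some assumption of this kind is needed: the delays of [1] do not distinguish between positive values of $x$ and are not tie-dominant, yet that model admits a polynomial-time algorithm. It also remains open whether part 2 of Theorem 3.1 holds for a fixed number of resources when the functions are not affine.

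## References

[1] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. A unified approach to congestion games and two-sided markets. *Internet Math.*, 5(4):439–457, 2008.

[2] H. Ackermann, H. Röglin, and B. Vöcking. Pure Nash equilibria in player-specific and weighted congestion games. *Theor. Comput. Sci.*, 410(17):1552–1563, 2009.

[3] V. Bilò and C. Vinci. Congestion games with priority-based scheduling. *Theor. Comput. Sci.*, 974:114094, 2023.

[4] G. Csáji. Finding integral stable matchings is PPAD-complete: Unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976, 2026.

[5] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS 2022*. arXiv:2209.15149.

[6] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 39(6):2531–2597, 2010.

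[7] A. Fabrikant, C. H. Papadimitriou, and K. Talwar. The complexity of pure Nash equilibria. In *STOC 2004*, pages 604–612.

[8] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, second edition, 2005.

[9] M. Gairing and M. Klimm. Congestion games with player-specific costs revisited. In *SAGT 2013*.

[10] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Am. Math. Mon.*, 69:9–15, 1962.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] J. W. Hatfield and P. R. Milgrom. Matching with contracts. *Am. Econ. Rev.*, 95(4):913–935, 2005.

[13] C. Huang. Stable matching: An integer programming approach. arXiv:2103.03418, 2021.

[14] M. Klimm and P. Warode. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. arXiv:1811.08354, 2018.

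[15] E. W. Mayr and A. Subramanian. The complexity of circuit value and network stability. *J. Comput. Syst. Sci.*, 44(2):302–323, 1992.

[16] I. Milchtaich. Congestion games with player-specific payoff functions. *Games Econ. Behav.*, 13:111–124, 1996.

[17] T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. *Am. Econ. Rev.*, 108(11):3154–3169, 2018.

[18] V. Ravindran Vijayalakshmi, M. Schröder, and T. Tamir. Scheduling games with machine-dependent priority lists. arXiv:1909.10199, 2019.

[19] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory*, 2:65–67, 1973.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[21] G. Siialov and A. Suzdaltsev. Stability in matching with negative externalities via leximin. arXiv:2612.37235, 2026.

[22] K. Takazawa. A unified model of congestion games with priorities: Two-sided markets with ties, finite and non-affine delay functions, and pure Nash equilibria. arXiv:2407.12300, July 2024.

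## A Omitted Proofs

### A.1 Proof from Section 2

*Proof of Lemma 2.3.* Let $P'$ be the set of points $z'$ of the base polytope with $\lfloor z(L)\rfloor\le z'(L)\le\lceil z(L)\rceil$ for all $L\in\mathcal L$. It contains $z$.

At a vertex of $P'$, the sets whose rank constraints are tight are closed under union and intersection. Their incidence vectors are therefore spanned by those of a chain. So the vertex is determined by equations with integer right-hand sides, indexed by a chain, by members of $\mathcal L$, and by singletons. These sets form a union of two laminar families, whose incidence matrix is totally unimodular [20, Theorem 41.11]. Every vertex of $P'$ is thus integral, and hence is the incidence vector of a base.

The separation problem for $P'$ can be solved in polynomial time by submodular function minimization. A rational point of such a polytope can be written as a convex combination of its vertices in polynomial time [11, Theorem 6.5.11]. ∎

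### A.2 Proof from Section 5

*Proof of Lemma 5.2.* All norms are Euclidean. Let $M$ be the largest scaled delay. Each $D_{i,e}$ is $M$-Lipschitz in each argument, $\varphi$ is $4k$-Lipschitz, and $z\mapsto z(L)$ is $\sqrt k$-Lipschitz. Hence the map $w$ has Lipschitz constant $\Lambda=8Mk^2$.

Let $\Pi$ be the Euclidean projection onto $P$, and define
$$F(z)=\Pi(z-w(z))\qquad(z\in[0,1]^A).$$
This map sends the cube into $P$ and is $(1+\Lambda)$-Lipschitz. Projection onto a base polytope is a separable convex quadratic minimization. The decomposition algorithm solves it exactly with polynomially many submodular function minimizations [8, Section 8.2]. So $F$ is computable in polynomial time at rational points.

Let $\eta=1/(4k(1+\Lambda))$. By Brouwer's theorem and continuity, there is a rational point $z_0$ with $\|F(z_0)-z_0\|\le\eta$. Finding one is in PPAD by Theorem 2.5. Put $z=F(z_0)$, which is a rational point of $P$.

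For $z'\in P$, the defining property of the projection gives $\langle z_0-w(z_0)-z,\ z'-z\rangle\le0$. Since $\|z'-z\|\le\sqrt k$, we obtain
$$\langle w(z),z'-z\rangle\ \ge\ \langle z_0-z,\,z'-z\rangle+\langle w(z)-w(z_0),\,z'-z\rangle\ \ge\ -(1+\Lambda)\,\eta\sqrt k\ \ge\ -\tfrac14 .$$
This is (6). ∎
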